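\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Sm}{\mathcal{S}}
\newcommand{\Vc}{\mathcal{V}^1_0}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ind}[1]{I_{#1}}
\newcommand{\lY}{\underline{Y}}
\newcommand{\uY}{\overline{Y}{}}
\newcommand{\cadlag}{c\`adl\`ag}

\theoremstyle{definition}
\newtheorem{ex}{Example}[section]
\newtheorem*{defin}{Definition}
\newtheorem{rem}[ex]{Remark}
\theoremstyle{plain}
\newtheorem{tw}[ex]{Theorem}
\newtheorem{lm}[ex]{Lemma}
\newtheorem{wn}[ex]{Corollary}
\newtheorem{stw}[ex]{Proposition}
\numberwithin{equation}{section}

\title{Systems of BSDEs with oblique reflection: existence beyond Mokobodzki's condition and a criterion for uniqueness}
\author{Claude}
\date{Autonomous unpublished manuscript}

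\begin{document}
\maketitle

\begin{abstract}
We study systems of backward stochastic differential equations with a \cadlag{} upper barrier $U$ and a lower barrier $H(Y)$, where $H$ is continuous and increasing in the space variable. The filtration is general and the terminal value is integrable. For continuous, off-diagonal increasing generators, a solution exists if and only if some subsolution lies below some supersolution. If there is a subsolution, $U$ is of class D and $H$ belongs to a class of convex functions arising in optimal switching, then the inequality $H(U)\le U$ suffices, and no Mokobodzki condition is needed. We prove uniqueness for nonlinear $H$ under two conditions on the set $\{y:H(y)\le y\}$ and a one-sided Lipschitz condition on the generator. If $H$ is deterministic and independent of time, and this set contains arbitrarily large vectors, the two conditions are also necessary for uniqueness to hold for all data. In particular, an arbitrarily small smooth dependence of the switching costs on the value can destroy uniqueness.
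\end{abstract}

\section{Introduction and notation}\label{sec1}

This paper deals with systems of backward stochastic differential equations (BSDEs) in which each component is pushed up by a barrier depending on the solution and pushed down by a given barrier. The filtration is only assumed to satisfy the usual conditions. We enlarge the class of such systems known to be solvable, and we investigate which lower barriers lead to uniqueness.

Fix $T>0$ and $d\ge2$. The data are a terminal value $\xi$, a generator $f$, a finite variation process $V$, a \cadlag{} process $U$ and a random function $H_t(y)$ increasing in $y\in\R^d$, all with values in $\R^d$. A solution is a quadruple $(Y,M,K,A)$ of adapted \cadlag{} processes such that $Y$ is of class D, $M$ is a local martingale, $K,A$ are predictable and increasing, $M_0=K_0=A_0=0$, and for $j=1,\dots,d$,
\begin{equation}\label{eq.sys}
\begin{cases}
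Y^j_t=\xi^j+\int_t^Tf^j(r,Y_r)\,dr+\int_t^Td(V^j+K^j-A^j-M^j)_r,& t\in[0,T],\smallskip\\
H^j_t(Y_t)\le Y^j_t\le U^j_t,& t\in[0,T],\smallskip\\
\int_0^T(Y^j_{r-}-H^j_{r-}(Y_{r-}))\,dK^j_r=\int_0^T(U^j_{r-}-Y^j_{r-})\,dA^j_r=0.
\end{cases}
\end{equation}

The model case comes from optimal switching. There $Y^j$ is the value of a plant operating in mode $j$, the barrier $U^j$ caps this value, and
\begin{equation}\label{eq.h}
H^j_t(y)=\max_{k\ne j}h_{j,k}(t,y^k)
\end{equation}
is the most one can keep by changing the mode. If a change from $j$ to $k$ costs $c^{j,k}(t)$, then
\begin{equation}\label{eq.c}
H^j_t(y)=\max_{k\ne j}\,(y^k-c^{j,k}(t)).
\end{equation}
Nonlinear functions $h_{j,k}$ describe costs which depend on the value itself.

Systems without upper barrier were studied for a Brownian filtration and square integrable data in \cite{HJ,HT,HZ,CEK}. In particular, Hamad\`ene and Zhang \cite{HZ} proved uniqueness for \eqref{eq.h} when the $h_{j,k}$ are $1$-Lipschitz and satisfy a strict triangle inequality. Other convex constraints are treated in \cite{BCR,CR}, and discontinuous costs in \cite{Ma}. For a general filtration and $L^1$ data, Klimsiak \cite{K19} constructed solutions between a subsolution and a supersolution. The upper barrier was introduced by Tang, Zhong and Koo \cite{TZK} in the Brownian setting.

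The closest work is that of Topolewski \cite{To}. Its main result, \cite[Theorem 3.7]{To}, gives a solution of \eqref{eq.sys} under the following hypotheses. The function $H$ is continuous in $(t,y)$. The generator is continuous, off-diagonal increasing and on-diagonal decreasing, and it is integrable along a subsolution. Finally, a Mokobodzki condition holds: a difference of supermartingales of class D lies between $H(U)$ and $U$. Uniqueness is shown in \cite{To} for \eqref{eq.c}, when the filtration is quasi-left continuous, $V$ has no predictable jumps and $f^j$ depends only on $y^j$. For general $H$ it is left open.

We improve the existence theorem of \cite{To} as follows. For continuous, locally integrable, off-diagonal increasing $f$, and for $H$ merely \cadlag{} in time, \eqref{eq.sys} is solvable if and only if there is an ordered pair of a subsolution and a supersolution (Theorem \ref{tw.pair}). Neither diagonal monotonicity nor finite expectations are required of $f$. Given a subsolution and a barrier $U$ of class D, we then construct the supersolution in two cases (Theorem \ref{tw.main}). In the first, an arbitrary semimartingale lies between $H(U)$ and $U$; the theorem of \cite{To} follows from this case. In the second, $H$ satisfies a convexity hypothesis and we only ask that $H(U)\le U$. This covers \eqref{eq.c} whenever the costs are semimartingales of class D whose paths are bounded away from zero. The Mokobodzki condition is therefore superfluous for such switching problems.

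We next address the uniqueness question of \cite{To}. We introduce two conditions on the set $Q=\{y:H(y)\le y\}$. Condition (H1) generalizes the absence of free loops. Condition (H2) says that $Q$ is stable under shifts in a positive direction, possibly block by block. Together with a one-sided Lipschitz condition on $f$, they imply uniqueness in any filtration (Theorem \ref{tw.uni}). Suppose now that $H$ is deterministic and independent of time, and that every vector is dominated by an element of $Q$. Then uniqueness holds for all data with $f$ independent of $y$ \emph{if and only if} (H1) and (H2) hold (Theorem \ref{tw.iff}). For instance, let
\begin{equation}\label{eq.sin}
H(y)=(y^2-1,\;y^1-1+\varepsilon\sin y^1),\qquad 0<\varepsilon<1.
\end{equation}
The costs are positive, so there are no free loops. Nevertheless, for suitable Brownian data there are two bounded continuous solutions.

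Several of our tools are borrowed. Monotone iteration is used in \cite{HZ,K19,To,TZK}, the Lipschitz approximation of $f$ is that of Lepeltier and San Mart\'{\i}n \cite{LS}, and the passage to the limit is in the spirit of Peng \cite{Pe}. Estimating a reflection term by Tanaka's formula goes back to \cite{EK}. Obtaining an eigenvector from Brouwer's theorem is standard in nonlinear Perron--Frobenius theory \cite{LN}. As in \cite{K19,To}, and unlike in most of the Brownian literature, our generator does not depend on the martingale part.

Section \ref{sec2} collects the one-dimensional tools. Existence is proved in Section \ref{sec3}. Uniqueness and the consequences for switching systems are the subject of Section \ref{sec4}.

\medskip
{\bf Notation.} We work on $(\Omega,\F,\{\F_t\}_{t\in[0,T]},P)$. Stopping times take values in $[0,T]$. A \emph{chain} is an increasing sequence $\{\tau_k\}$ of stopping times such that a.s. $\tau_k=T$ for large $k$; localization is always along chains. Vectors are ordered componentwise, $\one=(1,\dots,1)$, and ``increasing'' is meant in the weak sense. By $\Vc$ we denote the set of adapted \cadlag{} processes $V$ with $V_0=0$ whose variation $|V|_T$ is integrable, and by $\Sm$ the set of \cadlag{} semimartingales of class D.

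If $Z\in\Sm$ and $\sigma_n=\inf\{t:|Z_t|>n\}\wedge T$, then $\sup_{t\le\sigma_n}|Z_t|\le n+|Z_{\sigma_n}|$, so $Z$ is special. We write $\beta(Z)$ for its predictable finite variation part, with $\beta(Z)_0=0$. For finite variation processes $B,B'$ and a predictable set $\Gamma$, the phrase ``$dB\le dB'$ on $\Gamma$'' means that $\int_0^\cdot\ind{\Gamma}\,d(B'-B)$ is increasing. In integrals with respect to $dt$ we identify a \cadlag{} process with its left limit.

\section{One-dimensional reflected BSDEs}\label{sec2}

All comparison arguments in the paper rest on the next two lemmas.

\begin{lm}\label{lm.contact}
If $Z\in\Sm$ and $Z\ge0$, then $d\beta(Z)\ge0$ on $\{Z_-=0\}$.
\end{lm}
\begin{proof}
By the Meyer--Tanaka formula \cite[Section IV.7]{Pr}, the process $Z^+-Z_0^+-\int_0^\cdot\ind{\{Z_->0\}}\,dZ$ is increasing. Since $Z^+=Z$, it equals $\int_0^\cdot\ind{\{Z_-=0\}}\,dZ$. Its compensator $\int_0^\cdot\ind{\{Z_-=0\}}\,d\beta(Z)$ is therefore increasing too.
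\end{proof}

\begin{lm}\label{lm.max}
Let $Z^1,\dots,Z^n\in\Sm$ and $m=\max(0,Z^1,\dots,Z^n)$. Let $\tau$ be a stopping time, $\mu\ge0$, and let $h\ge0$ be progressively measurable with $E\int_0^\tau h_r\,dr<\infty$. Suppose that $(0,\tau]\cap\{m_->0\}$ is covered by predictable sets $\Gamma_1,\dots,\Gamma_n$ such that
\[
Z^i_-=m_-\quad\text{and}\quad d\beta(Z^i)\ge-(\mu m+h)\,dt\qquad\text{on }\Gamma_i .
\]
Then $Em_{t\wedge\tau}\le e^{\mu T}E(m_\tau+\int_0^\tau h_r\,dr)$ for all $t$. In particular, if $h=0$ and $m_\tau=0$, then $m=0$ on $[0,\tau]$.
\end{lm}
\begin{proof}
We have $m\in\Sm$. Lemma \ref{lm.contact} gives $d\beta(m)\ge d\beta(Z^i)$ on $\Gamma_i$ and $d\beta(m)\ge0$ on $\{m_-=0\}$. Thus $d\beta(m)\ge-(\mu m+h)\,dt$ on $(0,\tau]$. It follows that $e^{\mu t}m_t+\int_0^te^{\mu r}h_r\,dr$, stopped at $\tau$, is a local submartingale. It is of class D, hence a submartingale.
\end{proof}

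We need one known existence result for scalar equations.

\begin{stw}[Klimsiak]\label{stw.one}
Let $\tau$ be a stopping time, $\eta\in L^1(\F_\tau)$ and $V\in\Vc$. Let $g(t,c)$ be progressively measurable, uniformly Lipschitz in $c\in\R$, and such that $E\int_0^\tau|g(r,0)|\,dr<\infty$. Let $L,L'$ be adapted \cadlag{} processes of class {\rm D} such that $L\le X\le L'$ on $[0,\tau)$ for some $X\in\Sm$. Then there is $Z\in\Sm$ such that $Z=\eta$ on $[\tau,T]$, $L\le Z\le L'$ on $[0,\tau)$, and $R=-\beta(Z+V)-\int_0^\cdot g(r,Z_r)\,dr$ satisfies
\[
dR\le0\ \text{ on }(0,\tau]\cap\{Z_->L_-\},\qquad dR\ge0\ \text{ on }(0,\tau]\cap\{Z_-<L'_-\}.
\]
\end{stw}
\begin{proof}
If $\tau=T$, $V=0$ and $L_T=X_T=L'_T=\eta$, this is a special case of \cite[Theorem 2.7(i)]{K21}, which extends \cite[Theorem 4.2]{K15}. In general, set $L,X,L'$ equal to $\eta$ on $[\tau,T]$, replace $g$ by $g\ind{[0,\tau]}$ and $V$ by $V_{\cdot\wedge\tau}$, and take $Z+V$ as the unknown.
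\end{proof}

We call such a process $Z$ a solution of $\mathrm{RBSDE}^\tau(\eta,g+dV,L,L')$.

\section{Systems of BSDEs with oblique reflection}\label{sec3}

We write $f^j(t,y;c)$ for the value of $f^j(t,\cdot)$ at the vector obtained from $y$ by replacing $y^j$ with $c$. Our assumptions are the following.
\begin{itemize}
\item[(A1)] $\xi^j\in L^1(\F_T)$, $V^j\in\Vc$, $U$ is adapted and \cadlag, and $H_T(\xi)\le\xi\le U_T$.
\item[(A2)] $f(\cdot,y)$ is progressively measurable, $f(t,\cdot)$ is continuous, and for every $n$ we have $\int_0^T\sup_{|y|\le n}|f(r,y)|\,dr<\infty$ a.s.
\item[(A3)] $f^j(t,y)\le f^j(t,y')$ whenever $y\le y'$ and $y^j=y'^j$.
\item[(A4)] $t\mapsto H_t(y)$ is adapted and \cadlag{} for every $y$. The maps $y\mapsto H_t(y)$ and $y\mapsto H_{t-}(y)$ are continuous and increasing for all $\omega,t$.
\end{itemize}
We allow $H^j$ to depend on $y^j$. If $Y$ is \cadlag, then so is $H(Y)$, with left limits $H_{t-}(Y_{t-})$. To see this, bound $H_s(Y_s)$ for $s$ near $t$ by $H_s(y\pm\varepsilon\one)$, where $y=Y_t$ or $y=Y_{t-}$.

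For $Y\in\Sm^d$ we put
\[
R^j(Y)=-\beta(Y^j+V^j)-\int_0^\cdot f^j(r,Y_r)\,dr .
\]

\begin{defin}
Let $Y\in\Sm^d$ satisfy $Y\le U$ and $Y_T=\xi$. We call $Y$
\begin{itemize}
\item[(i)] a \emph{subsolution} if $dR^j(Y)\le0$ on $\{Y^j_->H^j_-(Y_-)\}$ for every $j$,
\item[(ii)] a \emph{supersolution} if $H(Y)\le Y$ and $dR^j(Y)\ge0$ on $\{Y^j_-<U^j_-\}$ for every $j$.
\end{itemize}
\end{defin}

If $(Y,M,K,A)$ solves \eqref{eq.sys}, then $R(Y)=K-A$, so $Y$ is both a subsolution and a supersolution. Conversely, if $Y$ is both, we obtain a solution by taking for $K^j,A^j$ the positive and negative variations of $R^j(Y)$. We therefore call $Y$ itself a solution. It determines $M$ and $K-A$, and uniqueness always refers to $Y$.

\begin{rem}\label{rem.sub}
(i) Let $Y\in\Sm^d$, $Y\le U$, $Y_T\le\xi$, and let each $R^j(Y)$ be decreasing. Changing $Y_T$ to $\xi$ adds an integrable increasing process to $Y$, and so produces a subsolution with $R$ still decreasing.

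(ii) A subsolution exists if $U^-$ is of class D and $f^j(t,-\lambda\one)\ge-h_t-\mu\lambda$ for all $j$ and $\lambda\ge0$, where $\mu\ge0$ and $h\ge0$ is progressively measurable with $E\int_0^Th_r\,dr<\infty$. Indeed, replace $U_T$ by $\xi$, and let $S$ be the Snell envelope of $e^{\mu T}\max_j(U^j)^-$. It is a \cadlag{} supermartingale of class D \cite[Appendix I]{DM}. Put
\[
G=\int_0^\cdot h_r\,dr+\sum_j|\beta(V^j)|,\qquad \Lambda_t=e^{-\mu t}\Big(S_t+E\Big(\int_t^Te^{\mu r}dG_r\Big|\F_t\Big)\Big).
\]
Then $d\beta(\Lambda)\le-\mu\Lambda\,dt-dG$, so (i) applies to $-\Lambda\one$.
\end{rem}

\begin{tw}\label{tw.pair}
Assume {\rm(A1)--(A4)}. Then \eqref{eq.sys} has a solution if and only if there are a subsolution $\lY$ and a supersolution $\uY$ with $\lY\le\uY$. In that case there is a solution $Y\ge\lY$ which lies below every supersolution dominating $\lY$.
\end{tw}
\begin{proof}
Necessity is clear. Let $\lY\le\uY$ be given, and set
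\[
\gamma_t=\max_j\sup\{|f^j(t,y)|:\lY_t\le y\le\uY_t\}.
\]
By (A2), $\gamma$ is progressively measurable and $\int_0^T\gamma_r\,dr<\infty$. Let $\overline A{}^j$ be the negative variation of $R^j(\uY)$. It is carried by $\{\uY^j_-=U^j_-\}$. Predictable increasing processes starting from zero are locally bounded, so there is a chain $\{\tau_n\}$ such that each variable $\int_0^{\tau_n}\gamma_r\,dr+\sum_j\overline A{}^j_{\tau_n}$ is bounded.

For $\lY_t\le y\le\uY_t$ and $c\in\R$, let
\[
g^j_n(t,y,c)=\min\{f^j(t,y;b)+n|b-c|:\lY^j_t\le b\le\uY^j_t\}.
\]
This function is $n$-Lipschitz in $c$ and increasing in $n$ and $y$. Moreover,
\begin{equation}\label{eq.g}
-\gamma_t\le g^j_n(t,y,c)\le f^j(t,y;c)\le\gamma_t\qquad\text{if }\lY^j_t\le c\le\uY^j_t .
\end{equation}
For such $c$, a minimizer $b$ satisfies $|b-c|\le2\gamma_t/n$. Consequently $g^j_n(t,y_n,c_n)\to f^j(t,y)$ whenever $y_n\to y$ and $c_n\to y^j$ within these bounds. We proceed in three steps.

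{\bf Step 1.} We construct an increasing sequence. Let $Y^0=\lY$. Given $Y^{n-1}\in\Sm^d$ between $\lY$ and $\uY$, put $L^{n,j}=\lY^j\vee H^j(Y^{n-1})$. Then $\lY^j\le L^{n,j}\le\uY^j$. On $[0,\tau_n]$ we take for $Y^{n,j}$ a solution of
\[
\mathrm{RBSDE}^{\tau_n}\big(\lY^j_{\tau_n},\,g^j_n(\cdot,Y^{n-1},\cdot)+dV^j,\,L^{n,j},\,\uY^j\big),
\]
and after $\tau_n$ we set $Y^{n,j}=\lY^j$. Then $Y^n\in\Sm^d$ and $\lY\le Y^n\le\uY$. Write
\[
\varphi^{n,j}_t=g^j_n(t,Y^{n-1}_t,Y^{n,j}_t),\qquad R^{n,j}=-\beta(Y^{n,j}+V^j)-\int_0^\cdot\varphi^{n,j}_r\,dr .
\]
Suppose that $Z\in\Sm$ satisfies $Z\ge\lY^j$, $Z\ge L^{n,j}$ on $[0,\tau_n)$, and
\[
d\beta(Z+V^j)\le-g^j_n(t,Y^{n-1}_t,Z_t)\,dt\quad\text{on }(0,\tau_n]\cap\{Z_-<\uY^j_-\}.
\]
Then $Y^{n,j}\le Z$. Indeed, on $(0,\tau_n]\cap\{Y^{n,j}_->Z_-\}$ we have $Y^{n,j}_->L^{n,j}_-$ and $Z_-<\uY^j_-$. On this set, therefore, $dR^{n,j}\le0$ and $d\beta(Y^{n,j}-Z)\ge-n(Y^{n,j}-Z)^+dt$, so Lemma \ref{lm.max} applies.

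If $Y^{n-1}\le Y^n$, we may take $Z=Y^{n+1,j}$. If $Y'$ is a supersolution with $Y^{n-1}\le Y'$, then by \eqref{eq.g} and (A3) we may take $Z=Y'^j$. By induction, $Y^n$ increases to a process $Y$ lying below every supersolution which dominates $\lY$. In particular, $Y$ is of class D, $Y\le U$ and $Y_T=\xi$. Since $Y^n\ge H(Y^{n-1})$ on $[0,\tau_n)$, we get $Y\ge H(Y)$. Finally,
\begin{equation}\label{eq.phi}
|\varphi^{n,j}_t|\le\gamma_t,\qquad\varphi^{n,j}_t\to f^j(t,Y_t).
\end{equation}

{\bf Step 2.} We show that $Y$ is a supersolution. On $(0,\tau_n]\cap\{Y^{n,j}_-<\uY^j_-\}$ we have $dR^{n,j}\ge0$. On $\{Y^{n,j}_-=\uY^j_-\}$, Lemma \ref{lm.contact}, \eqref{eq.g} and (A3) yield
\[
dR^{n,j}-dR^j(\uY)=d\beta(\uY^j-Y^{n,j})+(f^j(t,\uY_t)-\varphi^{n,j}_t)\,dt\ge0 .
\]
Put $\Gamma^j=\bigcup_n\{Y^{n,j}_-=\uY^j_-\}$ and $B^j=\int_0^\cdot\ind{\Gamma^j}\,d\overline A{}^j$. We have just seen that $dR^{n,j}\ge-dB^j$ on $(0,\tau_n]$. Hence, for $n\ge k$, the processes
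\[
Y^{n,j}+V^j-B^j+\int_0^\cdot\varphi^{n,j}_r\,dr,\qquad Y^{n,j}+V^j-B^j-\int_0^\cdot\gamma_r\,dr,
\]
stopped at $\tau_k$, are local supermartingales of class D, and so supermartingales.

The second sequence increases with $n$ and is dominated by a \cadlag{} process. By Meyer's theorem \cite[VI.18]{DM}, the limit of such a sequence of \cadlag{} supermartingales is \cadlag. Thus $Y$ is \cadlag. By \eqref{eq.phi}, the first sequence converges in $L^1$ at each time. Hence $Y^j+V^j-B^j+\int_0^\cdot f^j(r,Y_r)\,dr$, stopped at $\tau_k$, is a supermartingale for every $k$. This shows that $Y\in\Sm^d$ and $dR^j(Y)\ge-dB^j$. On $\Gamma^j$ we have $Y^j_-=\uY^j_-$, so $B^j$ is carried by $\{Y^j_-=U^j_-\}$. Therefore $Y$ is a supersolution.

{\bf Step 3.} We show that $Y$ is a subsolution. Fix $j,k$ and put $L=\lY^j\vee H^j(Y)$. Let $Z$ solve $\mathrm{RBSDE}^{\tau_k}(Y^j_{\tau_k},f^j(\cdot,Y)+dV^j,L,Y^j)$, in which the generator does not depend on the unknown. Let $n\ge k$. On $(0,\tau_k]\cap\{Y^{n,j}_->Z_-\}$ we have $Y^{n,j}_->L^{n,j}_-$ and $Z_-<Y^j_-$, whence
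\[
d\beta(Y^{n,j}-Z)\ge-|\varphi^{n,j}_t-f^j(t,Y_t)|\,dt .
\]
By Lemma \ref{lm.max} and \eqref{eq.phi}, $E(Y^{n,j}-Z)^+_{t\wedge\tau_k}\to0$ for every $t$. Thus $Z=Y^j$ on $[0,\tau_k]$. As $k$ is arbitrary, $dR^j(Y)\le0$ on $\{Y^j_->L_-\}$.

It remains to consider the set $\{Y^j_-=\lY^j_->H^j_-(Y_-)\}$. There $\lY^j_->H^j_-(\lY_-)$, so by Lemma \ref{lm.contact} and (A3),
\[
dR^j(Y)=dR^j(\lY)-d\beta(Y^j-\lY^j)-(f^j(t,Y_t)-f^j(t,\lY_t))\,dt\le0 .\qedhere
\]
\end{proof}

We now give two conditions, each of which provides a supersolution.
\begin{itemize}
\item[(M$'$)] There is a semimartingale $X$ such that $H(U)\le X\le U$ on $[0,T)$.
\item[(C)] $H(U)\le U$ on $[0,T)$, and
\[
H^j_t(y)=\sup_{\alpha\in\mathcal I_j}\,(a_\alpha\cdot y-c_\alpha(t))
\]
with countable sets $\mathcal I_j$, vectors $a_\alpha\in[0,\infty)^d$ and processes $c_\alpha\in\Sm$. Moreover, there are an adapted \cadlag{} process $X\ge U+\one$ with $H(X)\le X$, and a predictable increasing process $\kappa$ with $\kappa_0=0$, such that
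\begin{equation}\label{eq.kappa}
d\beta(c_\alpha)\le(X^j_--H^j_-(X_-))\,d\kappa,\qquad\alpha\in\mathcal I_j,\quad j=1,\dots,d.
\end{equation}
\end{itemize}
In (C), neither $U$ nor $X$ has to be a semimartingale. We call a set $Q\subset\R^d$ \emph{cofinal} if every vector is dominated by an element of $Q$.

\begin{ex}\label{ex.C}
In the following two cases, (C) reduces to the inequality $H(U)\le U$ on $[0,T)$.

(a) $H$ is given by \eqref{eq.c}, where $c^{j,k}\in\Sm$ and $\inf_tc^{j,k}(t)>0$ a.s. Take $X=(1+\max_kU^k)\one$. Then $X^j-H^j(X)$ equals $c^j:=\min_{k\ne j}c^{j,k}$, and \eqref{eq.kappa} holds with $d\kappa=\sum_{j\ne k}(c^j_-)^{-1}\,d|\beta(c^{j,k})|$.

(b) $H$ is deterministic and independent of time, each $H^j$ is convex and increasing, and $Q=\{y:H(y)\le y\}$ is cofinal. Use supporting affine functions at rational points, and take $\kappa=0$. Choose $z_n\in Q$ with $z_n\ge(n+1)\one$, and let $X_t=z_n$ when $n-1\le\sup_{s\le t}|U_s|<n$.

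For instance, let $H(y)=(y^2-1,y^1-1)$ and $U=(u,u+1)$, where $u$ is a deterministic continuous function of infinite variation. Then (C) holds. Since $H^1(U)=U^1=u$, no semimartingale lies between $H(U)$ and $U$.
\end{ex}

\begin{tw}\label{tw.main}
Assume {\rm(A1)--(A4)}. Suppose that $U$ is of class {\rm D} and that there is a subsolution $\lY$. If {\rm(M$'$)} or {\rm(C)} holds, then \eqref{eq.sys} has a solution $Y\ge\lY$.
\end{tw}
\begin{proof}
We may assume that $U_T=\xi$. Let $\gamma_t=\max_j\sup\{|f^j(t,y)|:\lY_t\le y\le U_t\}$.

{\bf Step 1.} It suffices to find a chain $\{\tau_k\}$ and, for each $\tau=\tau_k$, a process $Z=Z^{(k)}\in\Sm^d$ such that
\begin{equation}\label{eq.piece}
\begin{gathered}
Z_\tau=U_\tau,\qquad\lY\vee H(Z)\le Z\le U\ \text{ on }[0,\tau),\\
d\beta(Z^j+V^j)\le-\gamma\,dt\ \text{ on }(0,\tau]\cap\{Z^j_-<U^j_-\},\qquad j=1,\dots,d.
\end{gathered}
\end{equation}
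Indeed, put $\tau_0=0$, $\uY=Z^{(k)}$ on $[\tau_{k-1},\tau_k)$, and $\uY_T=\xi$. Then $\lY\vee H(\uY)\le\uY\le U$. On $(\tau_{k-1},\tau_k]$ we have $\uY_-=Z^{(k)}_-$ and $d\uY=dZ^{(k)}-dJ^{(k)}$, where
\[
J^{(k)}=(U_{\tau_k}-\uY_{\tau_k})\ind{\{\tau_{k-1}<\tau_k\}}\ind{[\tau_k,T]}
\]
is increasing and integrable. Hence $\uY\in\Sm^d$, and $dR^j(\uY)\ge(\gamma_t-f^j(t,\uY_t))\,dt\ge0$ on $\{\uY^j_-<U^j_-\}$. So $\uY$ is a supersolution, and Theorem \ref{tw.pair} applies.

{\bf Step 2.} Assume (M$'$). Let $L=X\vee\lY$ on $[0,T)$ and $L_T=\xi$. This is a semimartingale between $\lY$ and $U$, so $L\in\Sm^d$. Take a chain with $\int_0^{\tau_k}\gamma_r\,dr\le k$. For $\tau=\tau_k$ let $Z^j$ solve $\mathrm{RBSDE}^\tau(U^j_\tau,\gamma+dV^j,L^j,U^j)$. On $[0,\tau)$ we have $H(Z)\le H(U)\le L\le Z$, and \eqref{eq.piece} follows.

{\bf Step 3.} Assume (C). Inequality \eqref{eq.kappa} survives if we add an increasing process to $\kappa$. We may thus assume that
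\begin{equation}\label{eq.big}
d\kappa\ge\gamma\,dt+\sum_j\big(d|\beta(V^j)|+d|\beta(\lY^j)|\big).
\end{equation}
Let $\pi$ be the reciprocal of the Dol\'eans exponential of $\kappa$. Then $\pi$ is predictable, $e^{-\kappa}\le\pi\le1$ and $d\pi=-\pi\,d\kappa$. Integration by parts gives
\begin{equation}\label{eq.ibp}
d\beta(\pi S)=\pi\,(d\beta(S)-S_-\,d\kappa),\qquad S\in\Sm .
\end{equation}
Choose a chain such that $\kappa$ and $X_-$ are bounded on each $(0,\tau_k]$, and fix $\tau=\tau_k$. Define $Z^j\in\Sm$ by requiring $\pi_{\cdot\wedge\tau}Z^j$ to be a solution of
\[
\mathrm{RBSDE}^\tau\big(\pi_\tau U^j_\tau,\;0+\ind{(0,\tau]}\pi X^j_-\,d\kappa,\;\pi\lY^j,\;\pi U^j\big).
\]
For the rest of the proof all processes are stopped at $\tau$. We have $\lY\le Z\le U$ and $Z_\tau=U_\tau$. Put
\[
dD^j=d\beta(Z^j)+(X^j_--Z^j_-)\,d\kappa .
\]
By \eqref{eq.ibp}, $dD^j\ge0$ on $\{Z^j_->\lY^j_-\}$ and $dD^j\le0$ on $\{Z^j_-<U^j_-\}$. Since $X^j-Z^j\ge1$, Lemma \ref{lm.contact} and \eqref{eq.big} give $dD^j\ge d\beta(\lY^j)+d\kappa\ge0$ on $\{Z^j_-=\lY^j_-\}$. Thus $D^j$ is increasing and does not charge $\{Z^j_-<U^j_-\}$. On that set $d\beta(Z^j)\le-d\kappa$, which by \eqref{eq.big} proves the second line of \eqref{eq.piece}.

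It remains to show that $H(Z)\le Z$. Fix $j$ and $\alpha\in\mathcal I_j$, and let $\Phi=a_\alpha\cdot Z-c_\alpha-Z^j$. Since $a_\alpha\cdot Z-c_\alpha\le H^j(U)\le U^j$, we have $\Phi_\tau\le0$ and $\{\Phi_->0\}\subset\{Z^j_-<U^j_-\}$. Hence, on $\{\Phi_->0\}$,
\begin{align*}
d\beta(\Phi)&=a_\alpha\cdot dD-a_\alpha\cdot(X_--Z_-)\,d\kappa-d\beta(c_\alpha)+(X^j_--Z^j_-)\,d\kappa\\
&=a_\alpha\cdot dD+\Phi_-\,d\kappa+(X^j-a_\alpha\cdot X+c_\alpha)_-\,d\kappa-d\beta(c_\alpha)\\
&\ge(X^j_--H^j_-(X_-))\,d\kappa-d\beta(c_\alpha)\ge0 .
\end{align*}
Lemma \ref{lm.max} gives $\Phi\le0$. As $\mathcal I_j$ is countable, $H^j(Z)\le Z^j$.
\end{proof}

\begin{rem}
Theorem \ref{tw.main} implies \cite[Theorem 3.7]{To}, although $U$ need not be of class D there. In \cite{To}, $f^j$ is decreasing in $y^j$, so on $[-n,n]^d$ it lies between $f^j(t,-n\one;n)$ and $f^j(t,n\one;-n)$. Thus (A1)--(A4) hold. Hypothesis (M) of \cite{To} gives $X\in\Sm^d$ between $H(U)$ and $U$. Hypothesis (A6) of \cite{To} and Remark \ref{rem.sub}(i) give a subsolution $\lY$. By these hypotheses and \cite[Remark 3.2]{To}, the increasing process
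\[
G^j=\int_0^\cdot|f^j(r,U_r;\lY^j_r)|\,dr+|\beta(V^j)|+|\beta(X^j)|+|\beta(\lY^j)|
\]
is integrable. Put $S^j_t=E(|X^j_T|+|\xi^j|+G^j_T-G^j_t\,|\,\F_t)$. Then $S\ge X\vee\lY$, so the barrier $U\wedge S$ is of class D and satisfies (M$'$). Let $Y\ge\lY$ be a solution for this barrier. On $\{Y^j_-=S^j_-\}$, Lemma \ref{lm.contact} gives $d\beta(Y^j)\le-dG^j$. Since $f^j(t,Y_t)\le f^j(t,U_t;\lY^j_t)$, we get $dR^j(Y)\ge0$ on this set. Hence $Y$ is also a solution for the barrier $U$.
\end{rem}

\begin{rem}
The inequality $H(U)\le U$ on $[0,T)$ is necessary if $U$ is of class D, $f=0$, and \eqref{eq.sys} is to be solvable for every $V$. To see this, let $\lY$ be the submartingale constructed in Remark \ref{rem.sub}(ii) for $f=0$, $V=0$. Fix $t\in(0,T]$, and let $Y$ be a solution for
\[
V^j=\zeta^j\ind{[t,T]},\qquad\zeta^j=1+\big(U^j_{t-}-E(\lY^j_t|\F_{t-})\big)^+ .
\]
Lemma \ref{lm.max}, applied to $\lY^j-Y^j$, shows that $Y\ge\lY$. Hence
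\[
\Delta R^j_t(Y)=Y^j_{t-}-E(Y^j_t|\F_{t-})-\zeta^j\le-1,
\]
which forces $Y_{t-}=U_{t-}$. Thus $H_{t-}(U_{t-})\le U_{t-}$ a.s. Taking $t$ rational and using right continuity, we obtain the claim.
\end{rem}

For nonconvex $H$, the inequality $H(U)\le U$ alone does not give existence.

\begin{ex}
Let $W$ be a Brownian motion stopped on leaving $[-1,1]$. Take $H(y)=(\sqrt[3]{y^2},-2)$, where $y^2$ is the second coordinate of $y$. Take also $U=(\sqrt[3]{W},W)$, $\xi=U_T$, $f=0$ and $V=0$. Then $H(U)\le U$. If $Y$ were a solution, Lemma \ref{lm.max} applied to $W-Y^2$ would give $Y^2=W$, and then $Y^1=\sqrt[3]{W}$. This is impossible, because $|W|^{1/3}$ is not a semimartingale \cite[Section IV.7]{Pr}.
\end{ex}

\section{Uniqueness of solutions and switching systems}\label{sec4}

Fix a vector of weights $v\in(0,\infty)^d$ and a function $\rho:\{1,\dots,d\}\to\mathbb N$, which assigns a rank to each coordinate. For a continuous increasing map $H:\R^d\to\R^d$, put $Q=\{y:H(y)\le y\}$ and consider the following conditions.
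\begin{itemize}
\item[(H1)] If $w,y\in Q$, $w\le y$ and $w\ne y$, then there is $j$ with $w^j<y^j$ and $H^j(y)<y^j$.
\item[(H2)] For all $j$, $y\in Q$ and $\lambda\ge0$, we have $H^j(z)\le y^j+\lambda v^j$ for every $z\in\R^d$ such that
\[
z^k\le y^k\ \text{ if }\rho(k)<\rho(j),\qquad z^k\le y^k+\lambda v^k\ \text{ if }\rho(k)=\rho(j).
\]
\end{itemize}
For constant $\rho$, (H2) says exactly that $Q+\lambda v\subset Q$ for $\lambda\ge0$. The matching assumption on the generator is the following.
\begin{itemize}
\item[(A5)] There is $\mu\ge0$ such that $f^j(t,y)-f^j(t,y')\le\mu(y^j-y'^j)$ whenever $y^k=y'^k$ for $\rho(k)<\rho(j)$ and
\[
\frac{y^j-y'^j}{v^j}=\max_{k:\,\rho(k)=\rho(j)}\frac{|y^k-y'^k|}{v^k}.
\]
\end{itemize}
For constant $\rho$, every generator which is uniformly Lipschitz in $y$ satisfies (A5). For arbitrary $\rho$, (A5) holds if each $f^j(t,\cdot)$ is a decreasing function of $y^j$ alone.

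\begin{rem}\label{rem.loop}
Let $H^j(y)=\max_{k\ne j}h_{j,k}(y^k)$. A \emph{free loop} is a cycle of indices $j_1,\dots,j_n,j_{n+1}=j_1$ together with a vector $y$ such that $y^{j_i}=h_{j_i,j_{i+1}}(y^{j_{i+1}})$ for all $i$. The absence of free loops, assumed in \cite{HZ,To}, implies (H1). Indeed, suppose that $w\le y$ violate (H1), and let $\mathcal J=\{j:w^j<y^j\}$. For each $j\in\mathcal J$ there is $k\neq j$ with $y^j=h_{j,k}(y^k)$. Since $h_{j,k}(w^k)\le w^j<y^j$, this $k$ belongs to $\mathcal J$. Iterating, we find a free loop.
\end{rem}

The next theorem does not use (A3).

\begin{tw}\label{tw.uni}
Assume {\rm(A1), (A2), (A4), (A5)}. Suppose that a.s., for every $t\in(0,T]$, the map $H_{t-}$ satisfies {\rm(H1)} and {\rm(H2)}, with the same $\rho,v$ as in {\rm(A5)}. Then \eqref{eq.sys} has at most one solution.
\end{tw}
\begin{proof}
Let $Y,Y'$ be solutions. We argue by induction on the rank. Suppose that $Y^k=Y'^k$ for $\rho(k)<l$, and let $\Sigma=\{k:\rho(k)=l\}$ be nonempty. Put
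\[
Z^j=(Y^j-Y'^j)/v^j,\qquad m=\max_{j\in\Sigma}|Z^j|,
\]
and for $j\in\Sigma$ define the predictable sets
\[
\Gamma_j^+=\{Z^j_-=m_->0,\ Y^j_->H^j_-(Y_-)\},\quad
\Gamma_j^-=\{-Z^j_-=m_->0,\ Y'^j_->H^j_-(Y'_-)\}.
\]
We claim that they cover $\{m_->0\}$. Fix $(\omega,t)$ with $\lambda=m_{t-}>0$. Write $y=Y_{t-}$, $y'=Y'_{t-}$ and $H=H_{t-}$, so that $y,y'\in Q$. By symmetry we may assume that $\mathcal J=\{j\in\Sigma:y^j-y'^j=\lambda v^j\}$ is nonempty. Let $w^j=y^j-\varepsilon v^j$ for $j\in\mathcal J$, and $w^j=y^j$ otherwise.

For small $\varepsilon\in(0,\lambda)$ we have $w^k\le y'^k+(\lambda-\varepsilon)v^k$ for all $k\in\Sigma$, while $w^k=y'^k$ for $\rho(k)<l$. Applying (H2) at $y'$, we get
\[
H^j(w)\le y'^j+(\lambda-\varepsilon)v^j=w^j,\qquad j\in\mathcal J .
\]
For $j\notin\mathcal J$ we have $H^j(w)\le H^j(y)\le y^j=w^j$. Thus $w\in Q$, and (H1) gives $j\in\mathcal J$ with $H^j(y)<y^j$. This proves the claim.

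On $\Gamma^+_j$ we have $dR^j(Y)\le0$. We also have $Y'^j_-<Y^j_-\le U^j_-$ there, so $dR^j(Y')\ge0$. By (A5), on $\Gamma_j^+$,
\[
v^j\,d\beta(Z^j)=dR^j(Y')-dR^j(Y)-(f^j(t,Y_t)-f^j(t,Y'_t))\,dt\ge-\mu v^jm\,dt .
\]
Symmetrically, $d\beta(-Z^j)\ge-\mu m\,dt$ on $\Gamma^-_j$. Since $m_T=0$, Lemma \ref{lm.max} applied to the processes $\pm Z^j$, $j\in\Sigma$, gives $m=0$.
\end{proof}

We turn to the converse. In the next two lemmas and in Theorem \ref{tw.iff}, $H:\R^d\to\R^d$ is a fixed continuous increasing map. The set $Q$ is then closed, and $y\wedge y'\in Q$ whenever $y,y'\in Q$. It is cofinal if, for example, $H^j(y)\le\max_ky^k$, as happens for nonnegative switching costs.

\begin{lm}\label{lm.path}
If {\rm(H1)} holds, then any two points of $Q$ are joined by a Lipschitz path in $Q$.
\end{lm}
\begin{proof}
Passing through the minimum of the two points, we need only join points $w\le y$. Let $\mathcal C$ be a maximal totally ordered subset of $\{z\in Q:w\le z\le y\}$. It is compact and contains $w$ and $y$. The map $z\mapsto\sum_jz^j$ is an isometry from $\mathcal C$, with the $\ell^1$ distance, into $\R$. So it is enough to show that its image is an interval.

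Otherwise $\mathcal C$ has two distinct consecutive elements $a\le b$. By (H1), $a^j<b^j$ and $H^j(b)<b^j$ for some $j$. Lowering $b^j$ slightly gives a point of $Q$ between $a$ and $b$ and distinct from both. This contradicts the maximality of $\mathcal C$.
\end{proof}

The following lemma shows that when (H2) fails, $H$ amplifies some fixed displacement.

\begin{lm}\label{lm.gap}
Let $Q$ be cofinal, and suppose that {\rm(H2)} fails for every choice of $\rho,v$. Then there are $\theta>1$, $q\in[0,\infty)^d\setminus\{0\}$ and points $y_j\in Q$ such that
\begin{equation}\label{eq.gap}
H^j(y_j+q)\ge y^j_j+\theta q^j\qquad\text{for every $j$ with }q^j>0 .
\end{equation}
\end{lm}
\begin{proof}
We assume that no such $\theta,q,y_j$ exist, and we construct $\rho$ and $v$. For $J\subset\{1,\dots,d\}$ write $y=(y^J,y^{J^c})$, and let $Q_J=\{y^J:y\in Q\}$. Call $J$ \emph{good} if for all $x\in Q_J$ and $b\in\R$ there is $y\in Q$ with $y^J=x$ and $y^k\ge b$ for $k\notin J$. The full set of indices is good. Let $J$ be good and nonempty.

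{\bf Step 1.} We first note that
\begin{equation}\label{eq.lift}
x\in Q_J,\quad z\in Q,\quad x\le z^J\qquad\Longrightarrow\qquad(x,z^{J^c})\in Q .
\end{equation}
Indeed, $(x,z^{J^c})=y\wedge z$, where $y\in Q$ satisfies $y^J=x$ and $y^{J^c}\ge z^{J^c}$. By cofinality, a convergent sequence in $Q_J$ is dominated by $z^J$ for a single $z\in Q$. Hence \eqref{eq.lift} shows that $Q_J$ is closed.

{\bf Step 2.} We find $u\in[0,\infty)^J\setminus\{0\}$ such that
\begin{equation}\label{eq.ray}
Q_J+\lambda u\subset Q_J,\qquad\lambda\ge0 .
\end{equation}
For $\varepsilon>0$ let $\Delta_\varepsilon$ be the simplex of vectors $q\ge0$ which vanish outside $J$ and satisfy $\sum_jq^j=\varepsilon$. Given a finite nonempty set $F\subset Q$, put
\[
\Psi^j(q)=q^j\vee\max_{y\in F}\,(H^j(y+q)-y^j)\quad(j\in J),\qquad\Psi^j(q)=0\quad(j\notin J).
\]
By Brouwer's theorem, $q\mapsto\varepsilon\Psi(q)/\sum_j\Psi^j(q)$ has a fixed point $q\in\Delta_\varepsilon$. Then $\Psi(q)=\theta q$ with $\theta\ge1$. The case $\theta>1$ would give \eqref{eq.gap}, so $\theta=1$. This means that
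\begin{equation}\label{eq.fix}
H^j(y+q)\le y^j+q^j,\qquad j\in J,
\end{equation}
for all $y\in F$. Since $F$ is arbitrary and $\Delta_\varepsilon$ is compact, some $q=q_\varepsilon\in\Delta_\varepsilon$ satisfies \eqref{eq.fix} for all $y\in Q$.

Let $x\in Q_J$. Choose $z\in Q$ with $z^J\ge x+q^J_\varepsilon$, and let $y=(x,z^{J^c})$, which is in $Q$ by \eqref{eq.lift}. For $k\notin J$ we have $H^k(y+q_\varepsilon)\le H^k(z)\le z^k=y^k$. Together with \eqref{eq.fix}, this gives $y+q_\varepsilon\in Q$. Thus $Q_J+q^J_\varepsilon\subset Q_J$. Take $\varepsilon_n\to0$ such that $q^J_{\varepsilon_n}/\varepsilon_n$ converges, and call the limit $u$. Its coordinates sum to one. As $\lfloor\lambda/\varepsilon_n\rfloor q^J_{\varepsilon_n}\to\lambda u$ and $Q_J$ is closed, \eqref{eq.ray} follows.

{\bf Step 3.} Let $\Sigma=\{j\in J:u^j>0\}$. For $j\in\Sigma$ put $v^j=u^j$ and $\rho(j)=\#J$. Taking $\lambda$ large in \eqref{eq.ray}, we see that $J\setminus\Sigma$ is good. Starting from the full set and repeating the construction with $J\setminus\Sigma$ in place of $J$, we define $\rho$ and $v$ for all indices.

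Let $j\in\Sigma$ at some stage, and let $y,\lambda,z$ be as in (H2). The indices of rank $\rho(j)$ form $\Sigma$, and those of smaller rank form $J\setminus\Sigma$. Hence $z^J\le y^J+\lambda u$. By \eqref{eq.ray} and the goodness of $J$, there is $\tilde y\in Q$ with $\tilde y^J=y^J+\lambda u$ and $\tilde y\ge z$. Therefore $H^j(z)\le H^j(\tilde y)\le y^j+\lambda v^j$. So (H2) holds, a contradiction.
\end{proof}

\begin{tw}\label{tw.iff}
Let $H:\R^d\to\R^d$ be continuous and increasing, and let $Q=\{y:H(y)\le y\}$ be cofinal. The following statements are equivalent.
\begin{enumerate}
\item[\rm(i)] $H$ satisfies {\rm(H1)}, and it satisfies {\rm(H2)} for some $\rho,v$.
\item[\rm(ii)] On every filtered space, \eqref{eq.sys} has at most one solution for all data satisfying {\rm(A1), (A2)} with $f$ independent of $y$.
\item[\rm(iii)] In the augmented filtration of a one-dimensional Brownian motion $W$, \eqref{eq.sys} has at most one solution whenever $V=0$, $\xi\le U$ are constant vectors in $Q$, and $f$ is a progressively measurable process, independent of $y$, such that $\sup_t|f(t)|$ has moments of all orders.
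\end{enumerate}
If {\rm(H1)} holds but {\rm(i)} fails, then for some data as in {\rm(iii)} there are two distinct bounded continuous solutions.
\end{tw}
\begin{proof}
Theorem \ref{tw.uni} shows that (i) implies (ii), and (iii) is a special case of (ii). We show that (iii) fails if (i) does.

Suppose first that $w\le y$ violate (H1), so that $H^j(y)=y^j$ whenever $w^j<y^j$. Take $\xi=w$, $U=y$ and $f=0$. The constant $w$ is a solution. So is the process equal to $y$ on $[0,T)$ and to $w$ at $T$, for which $K=(y-w)\ind{\{T\}}$.

Suppose now that (H1) holds and (H2) fails for all $\rho,v$. Take $\theta,q,y_j$ from Lemma \ref{lm.gap}, and let $\mathcal J=\{j:q^j>0\}$. We shall drive one solution through the points $y_j$ a geometric number of times. The gain $\theta$ in each round will offset the probability $1/\theta$ that another round follows.

{\bf Step 1.} We define the data and the first solution. Fix $\xi\in Q$. By Lemma \ref{lm.path}, there are a Lipschitz path $p:[0,1]\to Q$ and points $u_j\in(0,1)$ such that $p(0)=p(1)=\xi$ and $p(u_j)=y_j$ for $j\in\mathcal J$. Choose $U\in Q$ with $U\ge p(u)+\theta q$ for all $u$.

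For $n\ge0$ let $t_n=Tn/(n+1)$, $s_n=(t_n+t_{n+1})/2$ and $\ell_n(t)=(t-t_n)/(s_n-t_n)$. Let $G_n$ be an event of probability $1/\theta$ determined by $W_{t_{n+1}}-W_{s_n}$. Put $\Omega_0=\Omega$ and $\Omega_{n+1}=\Omega_n\cap G_n$. Then $\Omega_n\in\F_{t_n}$, and $\nu=\sum_n\ind{\Omega_n}$ has a geometric distribution. Set
\[
X_t=p(\ell_n(t))\ \text{ on }\Omega_n\times[t_n,s_n),\qquad X_t=\xi\ \text{ elsewhere}.
\]
The process $X$ is adapted, and its paths are Lipschitz with constant at most $C\nu^2$, where $C$ is deterministic. Let $f=-dX/dt$, computed with a bounded Borel version of $p'$. Then $\xi,U,f$ are as in (iii). Since $X$ takes values in $Q$ and $R(X)=0$, it is a solution.

{\bf Step 2.} We construct a subsolution above $X$. For $j\in\mathcal J$ let $\psi^j(u)=\theta q^j$ if $u<u_j$, and $\psi^j(u)=q^j$ if $u\ge u_j$. For $j\notin\mathcal J$ let $\psi^j=0$. Define
\[
\delta_t=\begin{cases}
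\psi(\ell_n(t))&\text{on }\Omega_n\times[t_n,s_n),\\
\theta P(G_n|\F_t)\,q&\text{on }\Omega_n\times[s_n,t_{n+1}),\\
0&\text{elsewhere.}
\end{cases}
\]
Then $0\le\delta\le\theta q$, $\delta_0=\theta q$, and $\delta=0$ on $[t_\nu,T]$. The process $\delta$ is continuous at $s_n$, where it equals $q\ind{\Omega_n}$, and at $t_{n+1}$, where it equals $\theta q\ind{\Omega_{n+1}}$. For $j\in\mathcal J$ put $t_{n,j}=\ell_n^{-1}(u_j)$ and
\[
N^j=(\theta-1)q^j\sum_{n\ge0}\ind{\Omega_n}\ind{[t_{n,j},T]},
\]
and put $N^j=0$ for the other $j$. The process $N^j$ is predictable, and $\delta^j+N^j$ is a martingale on each $[0,t_n]$. This sum is dominated by a multiple of $\nu$ and is constant after $t_\nu$, so it is a martingale on $[0,T]$. Hence $\lY=X+\delta$ satisfies $R^j(\lY)=N^j$.

On $\Omega_n$, at the time $t=t_{n,j}$, we have $\lY_{t-}\ge y_j+q$. By \eqref{eq.gap},
\[
\lY^j_{t-}=y^j_j+\theta q^j\le H^j(y_j+q)\le H^j(\lY_{t-}).
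\]
So $N^j$ does not charge $\{\lY^j_->H^j(\lY_-)\}$. As $\lY\le U$ and $\lY_T=\xi$, the process $\lY$ is a subsolution.

{\bf Step 3.} The process equal to $U$ on $[0,T)$ and to $\xi$ at $T$ is a supersolution dominating $\lY$. Theorem \ref{tw.pair} gives a solution $Y$ with $\lY\le Y\le U$. Since $Y_0\ge X_0+\theta q$, it differs from $X$.

Finally, we check that $Y$ is continuous. Brownian local martingales are continuous, so $\Delta Y=-\Delta R(Y)$. A jump $\Delta Y^j_t>0$ would require $Y^j_{t-}=U^j$, contradicting $Y_t\le U$. Thus $Y_t\le Y_{t-}$. A jump $\Delta Y^j_t<0$ requires $Y^j_{t-}=H^j(Y_{t-})$. Applying (H1) to $Y_t$ and $Y_{t-}$, we conclude that $Y_t=Y_{t-}$.
\end{proof}

For two modes the criterion can be made explicit.

\begin{wn}\label{wn.two}
Let $H(y)=(h_1(y^2),h_2(y^1))$, where $h_1,h_2$ are continuous and increasing, and $h_1(h_2(c))<c$ for all $c\in\R$. Then the statements of Theorem \ref{tw.iff} hold if and only if one of $h_1,h_2$ is constant, or both are Lipschitz and $\operatorname{Lip}(h_1)\operatorname{Lip}(h_2)\le1$.
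\end{wn}
\begin{proof}
The set $Q$ is cofinal, since it contains $(c,h_2(c)\vee b)$ whenever $c\ge h_1(b)$. Condition (H1) holds by Remark \ref{rem.loop}. We also have $h_2(h_1(c))<c$, for otherwise applying $h_1$ would contradict the hypothesis. Hence $Q$ contains all points $(c,h_2(c))$ and $(h_1(c),c)$. We test (H2) at these points.

For constant $\rho$ this gives $\operatorname{Lip}(h_1)\le v^1/v^2$ and $\operatorname{Lip}(h_2)\le v^2/v^1$, and these bounds in turn imply (H2). For $\rho(1)<\rho(2)$ it gives $h_1(c')\le h_1(c)$ for all $c,c'$, so $h_1$ is constant; this again implies (H2). The case $\rho(2)<\rho(1)$ is symmetric.
\end{proof}

\begin{ex}
For \eqref{eq.sin} the product of the Lipschitz constants is $1+\varepsilon$. Hence there are Brownian data with two bounded continuous solutions. These data satisfy all the hypotheses of \cite[Theorem 3.7]{To}, as well as the no-loop condition (A8) of \cite{To}. So those hypotheses do not imply uniqueness for general $H$.
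\end{ex}

We end by combining existence and uniqueness for the usual switching costs. The filtration need not be quasi-left continuous, $V$ and the costs may jump, and no Mokobodzki condition is imposed.

\begin{wn}
Let $H$ be given by \eqref{eq.c}, with $c^{j,k}\in\Sm$ and $\inf_tc^{j,k}(t)>0$ a.s. Assume {\rm(A1)--(A3)}, and let $f$ be uniformly Lipschitz in $y$ with $E\int_0^T|f(r,0)|\,dr<\infty$. If $U$ is of class {\rm D} and $H(U)\le U$ on $[0,T)$, then \eqref{eq.sys} has exactly one solution.
\end{wn}
\begin{proof}
Existence follows from Remark \ref{rem.sub}(ii), Example \ref{ex.C}(a) and Theorem \ref{tw.main}. Since $c^{j,k}(t-)>0$, the maps $H_{t-}$ satisfy (H1) by Remark \ref{rem.loop}. Conditions (H2) and (A5) hold with constant $\rho$ and $v=\one$. Uniqueness follows from Theorem \ref{tw.uni}.
\end{proof}

\end{document}
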